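\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Exact Error Exponent of Adaptive Quantum Reading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the readout of an optical memory whose cells are lossy reflectors. The reader may use any adaptive quantum strategy, but never sends more than $N$ photons to a cell. For every finite set of stored words, we show that the minimum error probability is $\exp[-N\xi+O(\ln N)]$, and we give $\xi$ explicitly. This exponent is reached with single photons and feedback. For one cell with two reflectivities, $\xi$ is also the adaptive Chernoff exponent of two amplitude damping channels. If the reflectivities lie strictly between $0$ and $1$, it exceeds the exponent of every non-adaptive transmitter, by a factor that diverges as one of them tends to $1$. With unrestricted bandwidth, the formula extends to thermal backgrounds that do not depend on the data.
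\end{abstract}

\maketitle

The error in identifying a quantum state from many copies decays at a rate given by the quantum Chernoff bound \cite{QCB,Li}. The same question is harder for quantum channels, because each probe can depend on the outputs of the earlier ones. Such adaptivity can increase the rate \cite{Harrow,Salek}. The optimal rate is known for special families, including classical and classical-quantum channels \cite{Hayashi,Salek}, jointly teleportation-covariant channels \cite{PL}, and certain idempotent channels \cite{Singh}. Photon loss at limited energy belongs to none of them.

Photon loss is the channel behind quantum reading. In Pirandola's model \cite{Pirandola}, a bit is stored in the reflectivity of a cell, and entangled light can retrieve it more reliably than any classical transmitter of equal energy. That work left open how well the best reader can perform. Nair \cite{Nair} bounded the error of all non-adaptive transmitters. The adaptive problem has been studied mostly in its single-photon form, which is the discrimination of amplitude damping channels. Its error exponent is known to be finite when perfect discrimination is impossible \cite{Yu}. There are also bounds from channel simulation \cite{PLLP,ZP,PP} and numerical results for a few uses \cite{KW}. None of these determines the exponent, and Ref.~\cite{PP} left open whether adaptivity helps. Recent energy-constrained bounds for bosonic channels concern asymmetric testing, and list the symmetric case as a further problem \cite{Huang}.

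In this Letter, we determine the error exponent of adaptive quantum reading under a peak constraint on the photon number. The result covers any number of cells and any finite set of words, encoded in amplitude, in phase, or in both. It therefore applies to multilevel cells, barcodes and error correcting codes. Our upper and lower bounds on the error differ only by a polynomial factor. To our knowledge, the exponent was unknown even for two amplitude damping channels.

Consider a memory of $m$ cells that stores one of $Q\geq2$ equiprobable words. If the word is $u$, cell $i$ acts on every incident mode as a pure-loss channel with complex reflection amplitude $z_{ui}$. Different words differ in at least one cell. We assume that every loss probability $\ell_{ui}:=1-|z_{ui}|^{2}$ is positive \cite{Ideal}.

A \emph{reader} sends finitely many modes to the cells. It can keep idlers, apply any quantum operation between one signal and the next, and finish with any measurement. It has \emph{peak energy} $N$ if photon counters put in place of the cells would never register more than $N$ photons each, whatever light were sent back. The number of modes is unrestricted. This class contains all adaptive protocols with $N$ uses of an amplitude damping channel per cell, and all non-adaptive transmitters with at most $N$ photons per cell. Let $\varepsilon_{u}$ be the probability of misreading the word $u$, and let $P_{err}(N)$ be the infimum of $Q^{-1}\sum_{u}\varepsilon_{u}$ over the class.

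Reference~\cite{Pirandola} fixes the mean energy instead. For adaptive readers that constraint gives no finite exponent. A reader can repeat an unambiguous test until it succeeds, and so reach an arbitrarily small error at bounded mean energy.

To state the results, let $D(\kappa\Vert\ell)$ be the binary relative entropy in nats. Set $D_{+}(\kappa\Vert\ell):=D(\kappa\Vert\ell)$ for $\kappa>\ell$, and $D_{+}:=0$ otherwise. For two words $u\neq v$ and a vector $\kappa\in[0,1]^{m}$, define
\begin{equation}
\lambda_{i}:=\ln\frac{|1-z_{ui}\bar{z}_{vi}|}{\sqrt{\ell_{ui}\ell_{vi}}},\quad
I_{u}(\kappa):=\sum_{i=1}^{m}D_{+}(\kappa_{i}\Vert\ell_{ui}).
\end{equation}
Since $|1-z_{ui}\bar{z}_{vi}|^{2}=\ell_{ui}\ell_{vi}+|z_{ui}-z_{vi}|^{2}$, we have $\lambda_{i}\geq0$, with equality only where the words agree. Our basic quantity is the value of a convex program,
\begin{equation}
\xi(v|u):=\max_{\kappa:\,I_{u}(\kappa)+I_{v}(\kappa)\leq2\lambda\cdot\kappa}
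\left[2\lambda\cdot\kappa-I_{u}(\kappa)\right]. \label{xi}
\end{equation}
Throughout, $N\geq2$ is an integer and $C$ denotes a constant independent of $N$ and of the reader. We begin with a limit that every reader obeys (see Appendix for the proof).

\begin{theorem}[adaptive discrimination bound]\label{Tconv}
For every reader of peak energy $N$ and every pair of words $u\neq v$,
\begin{equation}
\varepsilon_{v}\geq N^{-C}e^{-N\xi(v|u)}\quad\text{or}\quad
\varepsilon_{u}\geq N^{-C}e^{-N\xi(u|v)}.
\end{equation}
\end{theorem}

\noindent The proof sorts the final state according to the numbers $N\kappa_{i}$ of photons lost in the cells. A sum rule forces an overlap of at least about $e^{-N\lambda\cdot\kappa}$ between the two words in one of these sectors. The weight of that sector under $u$ is at most $e^{-NI_{u}(\kappa)}$. The constraint in Eq.~(\ref{xi}) says that the sector is heavy enough to carry the overlap, and the objective is the exponent of the error which the overlap causes.

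We next construct a reader that meets this bound. It works in \emph{shots}. In a shot, it sends a superposition of the vacuum and one photon to a cell, and then checks whether the photon was lost. It first uses weak shots to make the states of different words nearly orthogonal. This allows it to exclude all but two words without error. The remaining shots move all of the residual overlap into the best sector of Eq.~(\ref{xi}). In every other sector the two states become exactly orthogonal. We obtain the following (see Appendix for the proof).

\begin{theorem}[single-photon reader]\label{Tach}
Assign a number $E_{u}\in[0,\infty)$ to each word, so that every pair $u\neq v$ satisfies
\begin{equation}
E_{v}\leq\xi(v|u)\quad\text{or}\quad E_{u}\leq\xi(u|v). \label{region}
\end{equation}
Then there is a reader, with at most $N$ shots per cell, such that $\varepsilon_{u}\leq N^{C}e^{-NE_{u}}$ for all $u$.
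\end{theorem}

\noindent Between shots, this reader keeps a classical record and a quantum system of dimension $Q$. To read one bit, it thus stores one qubit between shots. By Theorem~\ref{Tconv}, condition (\ref{region}) is also necessary, so it describes the whole trade-off among the error exponents of the words. Taking all the $E_{u}$ equal gives our main result.

\begin{theorem}[reading exponent]\label{Tmain}
For every memory as above,
\begin{gather}
P_{err}(N)=\exp\left[-N\xi+O(\ln N)\right],\\
\xi:=\min_{u\neq v}\ \max\{\xi(v|u),\xi(u|v)\}.
\end{gather}
The same holds if the reader is limited to $N$ adaptive uses of the amplitude damping channel of each cell.
\end{theorem}

We now specialize to the memory of Ref.~\cite{Pirandola}. It has one cell with $z_{u}=\sqrt{r_{u}}$ and $\ell_{u}=1-r_{u}$, where $u\in\{0,1\}$. Put
\begin{equation}
d:=1-\sqrt{r_{0}r_{1}},\qquad \mu:=\sqrt{r_{0}r_{1}}+\sqrt{\ell_{0}\ell_{1}},
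\end{equation}
so that $\lambda=\ln(d/\sqrt{\ell_{0}\ell_{1}})$. Every non-adaptive transmitter of mean energy at most $N$ has an error probability of at least $\mu^{2N}/4$, whatever its bandwidth and entanglement \cite{Nair}. Adaptive readers do better (see Appendix for the proof).

\begin{theorem}[two reflectivities]\label{Ttwo}
Let $0<r_{0}<r_{1}<1$. Then $\xi=\xi(1|0)=2\lambda\kappa_{\ast}$, where $\kappa_{\ast}$ is the unique root in $(d,\ell_{0})$ of
\begin{equation}
D(\kappa\Vert\ell_{1})=2\lambda\kappa. \label{root}
\end{equation}
Moreover, $\xi(0|1)=\ln[1+(\sqrt{r_{1}}-\sqrt{r_{0}})^{2}/\ell_{0}]$, and
\begin{equation}
\xi>2\lambda d>-2\ln\mu. \label{gap}
\end{equation}
\end{theorem}

\noindent Adaptivity therefore increases the Chernoff exponent of \emph{every} pair of distinct amplitude damping channels with damping probabilities in $(0,1)$. The gain is unbounded at high reflectivity. For fixed $r_{0}$ and $r_{1}\rightarrow1$, the term $2\lambda d$ diverges, while $-2\ln\mu$ tends to $-\ln r_{0}$. Table~\ref{Tab} gives examples.

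\begin{table}[b]
\caption{Error exponents per photon. The columns give the classical bound $(\sqrt{r_{1}}-\sqrt{r_{0}})^{2}$ \cite{Pirandola}, the value for Fock states \cite{Nair}, the non-adaptive upper bound $-2\ln\mu$, and the adaptive optimum $\xi$.}
\label{Tab}
\begin{ruledtabular}
\begin{tabular}{llllll}
$r_{0}$ & $r_{1}$ & classical & Fock & $-2\ln\mu$ & $\xi$\\ \hline
0.85 & 0.95 & 0.0028 & 0.015 & 0.030 & 0.038\\
0.95 & 0.9999 & 0.00064 & 0.028 & 0.047 & 0.167\\
0.5 & 0.99 & 0.083 & 0.27 & 0.51 & 1.08
\end{tabular}
\end{ruledtabular}
\end{table}

\textit{Presence of thermal noise}.~If the background light depends on the stored word, the memory can be read by observing many modes and sending no photons. This is why the noisy model of Ref.~\cite{Pirandola} needs a bandwidth cutoff. For a background that carries no information, our formula only needs a rescaling (see Appendix for the proof).

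\begin{corollary}\label{Cnoise}
Let cell $i$ act as a phase-insensitive Gaussian channel of amplitude $z_{ui}$ that adds $\bar{n}_{i}$ photons to each mode. Assume that $\bar{n}_{i}$ is independent of $u$, that $|z_{ui}|^{2}<1+\bar{n}_{i}$, and that the bandwidth is unrestricted. Then the trade-off (\ref{region}) and the formula for $P_{err}(N)$ hold with $z_{ui}$ replaced by $z_{ui}/\sqrt{1+\bar{n}_{i}}$.
\end{corollary}

\noindent Quantum illumination \cite{Lloyd} is the one-cell case $z_{0}=0$, $z_{1}=\sqrt{r}$. Here $I_{0}=0$ and $\kappa=1$ is feasible, so $\xi=-\ln[1-r/(1+\bar{n})]$. This equals the non-adaptive bound of Nair and Gu \cite{NG}, which is therefore the exact adaptive exponent at fixed peak energy.

\textit{Error correction}.~Suppose that the words form a binary code, written with two reflectivities $0<r_{0}<r_{1}<1$. If the code has minimum distance $\delta$, its exponent is at most $\delta$ times that of a single cell. Repetition codes attain this value. However, the exponent is strictly smaller if two words at distance $\delta$ differ in both directions, each being the more reflective in some cell. Thus the Hamming distance alone does not determine how well a code can be read (see Appendix for details).

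\textit{Conclusion}.~We have found the rate at which the reading error of a lossy memory decays with the peak photon number, for the most general adaptive reader. For two reflectivities in $(0,1)$, single photons with quantum feedback reach a rate that no non-adaptive entangled source can match. Our analysis assumes a noiseless quantum memory in the reader. It does not cover cross-talk between cells or thermal noise at limited bandwidth.

\bigskip

\begin{center}
{\LARGE Appendix}

{\Large (Supplemental Material)}
\end{center}

Section~\ref{Sread} describes a general reader and derives two restrictions on its final state. From these we prove the adaptive discrimination bound in Sec.~\ref{Sconv}. Section~\ref{Sach} constructs the single-photon reader. In Sec.~\ref{Stwo} we evaluate the exponent for two reflectivities, first for one cell and then for codes. Section~\ref{Snoise} treats thermal noise.

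\section{Readers and lost photons\label{Sread}}

The pure-loss channel of amplitude $z$ has Kraus operators
\begin{equation}
L_{k}(z)=(1-|z|^{2})^{k/2}\sum_{n\geq k}\sqrt{\tbinom{n}{k}}\,z^{n-k}|n-k\rangle\langle n|, \label{Kraus}
\end{equation}
where $k$ is the number of lost photons. Its restriction to $n\leq1$ is the amplitude damping channel.

We may assume that the reader sends one mode in each round $t=1,\ldots,T$, to a prescribed cell $i_{t}$. Parallel signals can be sent in succession. An adaptive choice of cell is made by sending the vacuum to the other cells. We purify the initial state to $|\Psi_{0}\rangle$ and dilate the operations to isometries $V_{t}$. Define
\begin{equation}
\Psi(\mathbf{n},\mathbf{n}^{\prime}):=V_{T}|n_{T}^{\prime}\rangle\langle n_{T}|\cdots V_{1}|n_{1}^{\prime}\rangle\langle n_{1}|\Psi_{0}\rangle,
\end{equation}
where each $|n_{t}^{\prime}\rangle\langle n_{t}|$ acts on the signal of round $t$. Peak energy $N$ means that $\Psi(\mathbf{n},\mathbf{n}^{\prime})=0$ for all $\mathbf{n}^{\prime}$ whenever $\sum_{t:i_{t}=i}n_{t}>N$ for some $i$.

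Run the reader on cells with arbitrary amplitudes $z=(z_{1},\ldots,z_{m})$, where $|z_{i}|<1$. Each sequence of Kraus operators gives an unnormalized final vector. For $j\in\{0,\ldots,N\}^{m}$, let $\psi_{j}(z)$ be the direct sum of these vectors over all sequences in which cell $i$ loses $j_{i}$ photons in total. The outcome probabilities of the reader are those of its final measurement, applied to each summand of $\bigoplus_{j}\psi_{j}(z)$. By Eq.~(\ref{Kraus}) and the peak constraint,
\begin{equation}
\psi_{j}(z)=p_{j}(z)\prod_{i}(1-|z_{i}|^{2})^{j_{i}/2}, \label{poly}
\end{equation}
where $p_{j}$ is a vector-valued polynomial in $z$, of degree at most $N-j_{i}$ in $z_{i}$.

For two words $u\neq v$, with amplitude vectors $z_{u}$ and $z_{v}$, put
\begin{gather}
a_{j}:=\Vert\psi_{j}(z_{u})\Vert^{2},\qquad b_{j}:=\Vert\psi_{j}(z_{v})\Vert^{2},\\
c_{j}:=\langle\psi_{j}(z_{v})|\psi_{j}(z_{u})\rangle,\qquad
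\omega_{i}:=\frac{\sqrt{\ell_{ui}\ell_{vi}}}{1-z_{ui}\bar{z}_{vi}}.
\end{gather}
The number $|\omega_{i}|=e^{-\lambda_{i}}$ appears in the limit of Mitchison and Massar on discrimination without absorption \cite{MM}. Related overlap arguments bound the mean number of absorbed photons \cite{MMP}. Nair \cite{Nair} decomposed non-adaptive outputs by lost photons. The next lemma combines such a decomposition with the polynomial method of query complexity \cite{Beals}.

\begin{lemma}\label{Lsum}
For every reader of peak energy $N$,
\begin{equation}
\sum_{j}c_{j}\prod_{i}\omega_{i}^{-j_{i}}=1, \label{sumrule}
\end{equation}
and, for every $j$,
\begin{equation}
a_{j}\leq e^{-NI_{u}(j/N)},\qquad b_{j}\leq e^{-NI_{v}(j/N)}. \label{weights}
\end{equation}
\end{lemma}

\textbf{Proof.}~~The expression
\begin{equation}
\sum_{j}\langle p_{j}(w)|p_{j}(z)\rangle\prod_{i}(1-z_{i}\bar{w}_{i})^{j_{i}}
\end{equation}
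is a polynomial in $z$ and $\bar{w}$. By normalization it equals $1$ when $w=z$, for all $z$ in an open set. The monomials in $z$ and $\bar{z}$ are linearly independent on an open set, so the polynomial is identically $1$. Setting $z=z_{u}$ and $w=z_{v}$ gives Eq.~(\ref{sumrule}).

Next, let $p$ be a vector-valued polynomial in one variable, of degree at most $n$. The maximum principle for $\zeta^{-n}p(\zeta)$ outside a circle of radius $\rho>0$ gives
\begin{equation}
\Vert p(\zeta)\Vert\leq(|\zeta|/\rho)^{n}\max_{|w|=\rho}\Vert p(w)\Vert\qquad(|\zeta|\geq\rho).
\end{equation}
Take a cell with $j_{i}/N>\ell_{ui}$, and a number $x\in(\ell_{ui},1)$. Apply this inequality to $p_{j}$ in the variable $z_{i}$, with $\rho^{2}=1-x$. We find
\begin{equation}
a_{j}\leq\left(\frac{\ell_{ui}}{x}\right)^{j_{i}}\left(\frac{1-\ell_{ui}}{1-x}\right)^{N-j_{i}}\Vert\psi_{j}(z^{\prime})\Vert^{2},
\end{equation}
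where $z^{\prime}$ differs from $z_{u}$ only in coordinate $i$, and $|z_{i}^{\prime}|=\rho$. Repeat this step, starting from $z^{\prime}$, for each of the other cells with $j_{i}/N>\ell_{ui}$. The last norm is at most $1$. Now let each $x$ tend to the corresponding $j_{i}/N$. The prefactor of cell $i$ tends to $\exp[-ND(j_{i}/N\Vert\ell_{ui})]$, which gives the bound on $a_{j}$. The proof for $b_{j}$ is the same.~$\blacksquare$

\section{Adaptive discrimination bound\label{Sconv}}

For a pair $u\neq v$, write
\begin{align}
F(\kappa)&:=I_{u}(\kappa)+I_{v}(\kappa)-2\lambda\cdot\kappa,\\
\Phi(\kappa)&:=2\lambda\cdot\kappa-I_{u}(\kappa).
\end{align}
The function $D_{+}(\cdot\Vert\ell)$ is continuous, convex and non-decreasing on $[0,1]$. Hence $F$ is convex, $\Phi$ is concave, and the maximum $\xi(v|u)$ of $\Phi$ on $\{F\leq0\}$ is attained.

\medskip
\textbf{Proof of Theorem~\ref{Tconv}.}~~The sum in Eq.~(\ref{sumrule}) has $(N+1)^{m}$ terms. So there is a $j$ such that, with $\kappa:=j/N$,
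\begin{equation}
|c_{j}|\geq(N+1)^{-m}e^{-N\lambda\cdot\kappa}. \label{big}
\end{equation}
Since $|c_{j}|^{2}\leq a_{j}b_{j}$, Eq.~(\ref{weights}) implies
\begin{equation}
F(\kappa)\leq\eta:=\frac{2m\ln(N+1)}{N}.
\end{equation}

To remove the slack $\eta$, take $\kappa_{i}^{\prime}:=\min\{\ell_{ui},\ell_{vi}\}$. Then $\Phi(\kappa^{\prime})=-F(\kappa^{\prime})=\gamma$, where $\gamma:=2\lambda\cdot\kappa^{\prime}>0$. By convexity, $F\leq0$ at the point $(\gamma\kappa+\eta\kappa^{\prime})/(\gamma+\eta)$. By concavity, the value of $\Phi$ there is at least $\gamma\Phi(\kappa)/(\gamma+\eta)$. Therefore
\begin{equation}
\Phi(\kappa)\leq(1+\eta/\gamma)\,\xi(v|u). \label{slack}
\end{equation}

Let $\Pi$ be the measurement operator for the answer $u$. The expectation of $\Pi$ in $\psi_{j}(z_{v})$ is at most $\varepsilon_{v}$. The expectation of $1-\Pi$ in $\psi_{j}(z_{u})$ is at most $\varepsilon_{u}$. Insert $1=\Pi+(1-\Pi)$ in $c_{j}$ and apply the Cauchy-Schwarz inequality to each term. This gives
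\begin{equation}
|c_{j}|\leq\sqrt{a_{j}\varepsilon_{v}}+\sqrt{b_{j}\varepsilon_{u}}.
\end{equation}
One of the two terms is at least $|c_{j}|/2$. If it is the first, Eqs.~(\ref{weights}), (\ref{big}) and (\ref{slack}) yield
\begin{align}
\varepsilon_{v}\geq\frac{|c_{j}|^{2}}{4a_{j}}&\geq\tfrac{1}{4}(N+1)^{-2m}e^{-N\Phi(\kappa)}\nonumber\\
&\geq\tfrac{1}{4}(N+1)^{-2m[1+\xi(v|u)/\gamma]}e^{-N\xi(v|u)}.
\end{align}
If it is the second, exchange $u$ and $v$.~$\blacksquare$

\section{Single-photon reader\label{Sach}}

\subsection{Shots and Gram matrices}

Given the word $u$ and its record of outcomes, our reader holds an unnormalized pure state $\psi_{u}$. Its squared norm is the probability of the record. As in quantum query complexity \cite{BSS}, we describe these states by their Gram matrix $G_{uv}:=\langle\psi_{v}|\psi_{u}\rangle$. Two families with the same Gram matrix are related by an isometry, so the states can always be stored in dimension $Q$. We use two operations.

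\emph{Splitting.} If $G=\sum_{e}G^{e}$ with $G^{e}\geq0$, there is an isometry $\psi_{u}\mapsto\bigoplus_{e}\psi_{u}^{e}$, where the $\psi_{u}^{e}$ have Gram matrix $G^{e}$. The reader can apply it and measure $e$. This uses no photons.

\emph{Shot.} Let $0\leq X\leq G$. Choose vectors $\phi_{u}$ and $\chi_{u}$ with Gram matrices $X$ and $G-X$. The reader applies the isometry
\begin{equation}
\psi_{u}\mapsto\chi_{u}|0\rangle_{A}|0\rangle_{S}+\phi_{u}|1\rangle_{A}|1\rangle_{S},
\end{equation}
where $A$ is an idler qubit, and sends the mode $S$ to cell $i$. It then applies a controlled-NOT from $A$ to the returned qubit, and measures the latter. Outcome $0$ (``survival'') leaves $\chi_{u}|0\rangle_{A}+z_{ui}\phi_{u}|1\rangle_{A}$. Outcome $1$ (``loss'') leaves $\sqrt{\ell_{ui}}\,\phi_{u}|1\rangle_{A}$. The new Gram matrices are
\begin{align}
G_{uv}^{(0)}&=G_{uv}-(1-z_{ui}\bar{z}_{vi})X_{uv},\label{survive}\\
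G_{uv}^{(1)}&=\sqrt{\ell_{ui}\ell_{vi}}\,X_{uv}.\label{lose}
\end{align}
A shot is one use of the amplitude damping channel. A reader with at most $N$ shots per cell has peak energy $N$.

\subsection{Steering a small overlap}

Duan, Feng and Ying \cite{DFY} distinguish suitable channels perfectly by first making the states nearly orthogonal and then cancelling their overlap. Here Eq.~(\ref{sumrule}) forbids cancellation. However, a small overlap can be moved to chosen loss records.

\begin{lemma}\label{Lsteer}
There is a constant $C_{1}>0$, depending only on the memory, with the following property. Suppose that only two words $u,v$ remain, with $G_{uu}=a>0$, $G_{vv}=b>0$, $G_{uv}=c$, and
\begin{equation}
|c|\leq N^{-C_{1}}\sqrt{ab}.
\end{equation}
Let $1\leq n\leq N$. Using $n$ shots per cell, the reader can make no error on $u$, and an error of weight at most $b\,e^{-n\xi(v|u)}$ on $v$.
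\end{lemma}

\textbf{Proof.}~~Let $\kappa^{\circ}$ attain $\xi(v|u)$. Put $\kappa_{i}:=\lfloor n\kappa_{i}^{\circ}\rfloor/n$ and $B:=\exp(2\sum_{i}\lambda_{i})$. Since $D_{+}$ is non-decreasing,
\begin{equation}
e^{nF(\kappa)}\leq B,\qquad e^{-n\Phi(\kappa)}\leq Be^{-n\xi(v|u)}. \label{round}
\end{equation}

The reader makes $n$ sweeps, each with one shot on every cell in a fixed order. A record $h$ is a binary string of length at most $mn$. For $x\in[0,1]^{m}$, let $P_{x}(h)$ be the probability of $h$ when the shots are independent and a shot on cell $i$ is lost with probability $x_{i}$. Let $\omega(h):=\prod_{i}\omega_{i}^{k_{i}}$, where $k_{i}$ counts the losses of $h$ in cell $i$. For $w\in\{u,v\}$, define the vector $q_{w}$ by $q_{wi}:=\min\{\kappa_{i},\ell_{wi}\}$.

Let $\mathcal{T}$ be the set of complete records with exactly $n\kappa_{i}$ losses in cell $i$, for all $i$. The probability $P_{\kappa}(h)$ is constant on $\mathcal{T}$. Also $P_{\kappa}(\mathcal{T})\geq(n+1)^{-m}$, because $n\kappa_{i}$ is a mode of its binomial distribution. For $h\in\mathcal{T}$,
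\begin{equation}
P_{\kappa}(h)/P_{q_{w}}(h)=e^{nI_{w}(\kappa)}. \label{types}
\end{equation}

We first select the records that will carry the overlap. For a prefix $h$ of a record in $\mathcal{T}$, set
\begin{equation}
\Lambda(h):=\frac{|\omega(h)|^{2}P_{\kappa}(h)^{2}}{P_{q_{u}}(h)P_{q_{v}}(h)}.
\end{equation}
This is a product of finite positive factors, one per shot. A survival contributes at most $1$, since $q_{wi}\leq\kappa_{i}$. A loss contributes at most $(\ell_{ui}\ell_{vi})^{-1}$, since $q_{wi}\geq\kappa_{i}\ell_{wi}$. On $\mathcal{T}$ we have $\Lambda=e^{nF(\kappa)}\leq B$.

Call a record in $\mathcal{T}$ \emph{good} if $\Lambda\leq B$ at the end of each of its sweeps. Every record in $\mathcal{T}$ has a good cyclic rotation by whole sweeps, by the standard cycle argument \cite{Spitzer}. Indeed, let $y_{1},\ldots,y_{n}$ be the logarithms of the factors of its sweeps, and let $\bar{y}$ be their mean. Start the record just after an index $t$ that maximizes $\sum_{s\leq t}(y_{s}-\bar{y})$. All centred partial sums are then non-positive. So all partial sums are at most $\max\{0,n\bar{y}\}\leq\ln B$.

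It follows that at least a fraction $1/n$ of $\mathcal{T}$ is good. Moreover, every prefix $h$ of a good record satisfies
\begin{equation}
\Lambda(h)\leq B^{\prime}:=B\prod_{i}(\ell_{ui}\ell_{vi})^{-1}. \label{prefix}
\end{equation}
Let $f(h)$ be the fraction of good records that begin with $h$. It equals $1$ for the empty record. It is also the probability of $h$ under $P_{\kappa}$, conditioned on the complete record being good. Hence $f(h)=f(h0)+f(h1)$ for incomplete $h$, and always
\begin{equation}
f(h)\leq n(n+1)^{m}P_{\kappa}(h). \label{flow}
\end{equation}

We now prescribe a Gram matrix $G_{h}$ for every record. Let $\tilde{q}_{w}:=(1-1/N)q_{w}$. The $uu$, $vv$ and $uv$ entries of $G_{h}$ are
\begin{gather}
a_{h}:=aP_{\tilde{q}_{u}}(h),\qquad b_{h}:=bP_{\tilde{q}_{v}}(h),\nonumber\\
c_{h}:=c\,\omega(h)f(h).
\end{gather}
For the empty record this is $G$. A record has at most $mN$ losses and $(1-1/N)^{N}\geq1/4$, so $P_{\tilde{q}_{w}}(h)\geq4^{-m}P_{q_{w}}(h)$. If $f(h)>0$, Eqs.~(\ref{prefix}) and (\ref{flow}) give
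\begin{equation}
\frac{|c_{h}|^{2}}{a_{h}b_{h}}\leq N^{-2C_{1}}16^{m}n^{2}(n+1)^{2m}B^{\prime}. \label{choice}
\end{equation}
Choose $C_{1}$ so that the right side is at most $1/(4N^{2})$ for all $N\geq2$, all $n\leq N$ and all pairs of words. Since $c_{h}=0$ when $f(h)=0$, every record then satisfies
\begin{equation}
|c_{h}|\leq\sqrt{a_{h}b_{h}}/(2N). \label{small}
\end{equation}
In particular, $G_{h}\geq0$.

We must check that shots can produce these matrices. Suppose that the shot after $h$ is on cell $i$. Define $X$ by Eq.~(\ref{lose}) with $G^{(1)}=G_{h1}$. Then $X\geq0$, because it is a diagonal rescaling of $G_{h1}$. Its diagonal entries obey
\begin{equation}
X_{uu}=a_{h}\tilde{q}_{ui}/\ell_{ui}\leq(1-1/N)a_{h},
\end{equation}
and likewise for $v$. Equation~(\ref{small}), applied to $h1$, gives
\begin{equation}
|X_{uv}|\leq\frac{\sqrt{X_{uu}X_{vv}}}{2N}\leq\frac{\sqrt{a_{h}b_{h}}}{2N}.
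\end{equation}
Thus $G_{h}-X$ has diagonal entries at least $a_{h}/N$ and $b_{h}/N$, and an off-diagonal entry of modulus at most $\sqrt{a_{h}b_{h}}/N$. So $X\leq G_{h}$, and the shot is allowed.

A loss produces $G_{h1}$ by construction. By Eq.~(\ref{survive}), a survival produces the diagonal entries $a_{h}(1-\tilde{q}_{ui})=a_{h0}$ and $b_{h}(1-\tilde{q}_{vi})=b_{h0}$. Its off-diagonal entry is
\begin{equation}
c_{h}-c_{h1}/\omega_{i}=c\,\omega(h)[f(h)-f(h1)]=c_{h0}.
\end{equation}
Hence a survival produces $G_{h0}$, as required.

After the last shot, the reader projects onto the span of $\psi_{u}$. It answers $u$ if the projection succeeds, and $v$ otherwise. It never errs on $u$. On $v$ it errs only for good records, with total weight
\begin{align}
\sum_{h\text{ good}}\frac{|c_{h}|^{2}}{a_{h}}
&\leq\frac{|c|^{2}}{a}\,4^{m}n(n+1)^{m}\,e^{-n\Phi(\kappa)}\nonumber\\
&\leq b\,e^{-n\xi(v|u)}.
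\end{align}
The first line uses Eq.~(\ref{flow}) on one factor $f(h)$, Eq.~(\ref{types}), and $\sum_{h\text{ good}}f(h)=1$. The second uses Eq.~(\ref{round}) and the choice of $C_{1}$.~$\blacksquare$

\subsection{The complete reader}

\textbf{Proof of Theorem~\ref{Tach}.}~~Let $E:=\max_{u}E_{u}$ and $p:=e^{-E}/4$. A \emph{weak shot} is a shot with $X=pG$. Under the word $u$ it ends in a loss with probability $p\ell_{ui}\leq p$, independently of the past.

Consider the normalized overlap $|G_{uv}|/\sqrt{G_{uu}G_{vv}}$, which is initially $1$. A weak shot that ends in a loss leaves it unchanged. A survival on cell $i$ multiplies it by the normalized overlap of the vectors $(\sqrt{1-p},\sqrt{p}\,z_{ui})$ and $(\sqrt{1-p},\sqrt{p}\,z_{vi})$. These vectors are parallel only if $z_{ui}=z_{vi}$. So there is a $\theta\in(0,1)$, independent of $N$, such that one survival on every cell multiplies the normalized overlap of each pair by at most $\theta$. Let $R$ be the least positive integer with
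\begin{equation}
(Q-1)\theta^{R}\leq N^{-C_{1}}.
\end{equation}
Then $R=O(\ln N)$.

In the first stage, the reader fires weak shots at each cell in turn until it has seen $R$ survivals there. Let $k_{i}$ be the number of losses at cell $i$ if this stage runs to completion. Put $k:=\sum_{i}k_{i}$ and $n:=N-R-k$. Under each word the $k_{i}$ are independent, and
\begin{equation}
\Pr(k_{i}=s)\leq\tbinom{s+R-1}{s}p^{s}\leq2^{R}(2p)^{s}. \label{negbin}
\end{equation}
If $N\leq R$, or as soon as the total number of losses reaches $N-R$, the reader stops and guesses. This happens exactly when $n\leq0$, and no cell has then received more than $N$ shots. Otherwise, at least $n\geq1$ shots remain for each cell.

In the second stage, the reader splits $G$ into matrices $G^{e}$, one for each pair $e=\{u,v\}$. The matrix $G^{e}$ is supported on $e$. It has diagonal entries $G_{uu}/(Q-1)$ and $G_{vv}/(Q-1)$, and off-diagonal entry $G_{uv}$. Its normalized overlap is at most $N^{-C_{1}}$, so it is positive and the splitting is allowed. The measured pair always contains the true word.

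In the third stage, the reader labels that pair so that $E_{v}\leq\xi(v|u)$, which is possible by Eq.~(\ref{region}). It then applies Lemma~\ref{Lsteer}.

Each word $w$ belongs to $Q-1$ pairs, and each pair contributes an error of weight at most $G_{ww}e^{-nE_{w}}/(Q-1)$. Given the first-stage record, the error probability on $w$ is therefore at most $e^{-nE_{w}}$. This bound is trivially true when $n\leq0$. Averaging with Eq.~(\ref{negbin}), we get
\begin{align}
\varepsilon_{w}&\leq e^{-NE_{w}}e^{RE}\Big[2^{R}\sum_{s\geq0}(2pe^{E})^{s}\Big]^{m}\nonumber\\
&=e^{-NE_{w}}e^{RE}2^{m(R+1)}.
\end{align}
Since $R=O(\ln N)$, this is at most $N^{C}e^{-NE_{w}}$.~$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{Tmain}.}~~Apply Theorem~\ref{Tconv} to a pair that attains the minimum in $\xi$. This gives $P_{err}(N)\geq Q^{-1}N^{-C}e^{-N\xi}$. The choice $E_{u}=\xi$ for all $u$ satisfies Eq.~(\ref{region}), so Theorem~\ref{Tach} gives $P_{err}(N)\leq N^{C}e^{-N\xi}$. The lower bound covers all protocols for amplitude damping channels, and the upper bound is attained by one of them.~$\blacksquare$

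\section{Analytical results for two reflectivities\label{Stwo}}

\subsection{One cell}

\textbf{Proof of Theorem~\ref{Ttwo}.}~~Here $0<\ell_{1}<d<\ell_{0}<1$ and $\lambda>0$. Using $\sqrt{r_{0}r_{1}}=1-d$ and $\sqrt{\ell_{0}\ell_{1}}=de^{-\lambda}$, we find the identity
\begin{equation}
D(\kappa\Vert\ell_{0})+D(\kappa\Vert\ell_{1})-2\lambda\kappa=2D(\kappa\Vert d).
\end{equation}
On $[\ell_{1},\ell_{0}]$ we have $F(\kappa)=D(\kappa\Vert\ell_{1})-2\lambda\kappa$. The identity then gives
\begin{equation}
F(d)=-D(d\Vert\ell_{0})<0,\quad F(\ell_{0})=2D(\ell_{0}\Vert d)>0.
\end{equation}
Since $F$ is convex and $F(0)=0$, it has a unique root $\kappa_{\ast}$ in $(d,\ell_{0})$, and the feasible set is $[0,\kappa_{\ast}]$. On this set $I_{0}=0$. Hence $\xi(1|0)=2\lambda\kappa_{\ast}\geq\xi(0|1)$, so that $\xi=2\lambda\kappa_{\ast}>2\lambda d$. By strict convexity of the exponential,
\begin{equation}
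\mu=1-d+de^{-\lambda}>e^{-\lambda d},
\end{equation}
which completes Eq.~(\ref{gap}).

The objective for $\xi(0|1)$ is $2\lambda\kappa-D_{+}(\kappa\Vert\ell_{1})$. It is concave and vanishes at $0$ and $\kappa_{\ast}$, so its maximum over $[0,1]$ is attained in the feasible set. Differentiating gives the maximizer $\ell_{1}e^{2\lambda}/(r_{1}+\ell_{1}e^{2\lambda})$ and the value $\ln(r_{1}+\ell_{1}e^{2\lambda})$. The stated formula follows from $d^{2}=\ell_{0}\ell_{1}+(\sqrt{r_{1}}-\sqrt{r_{0}})^{2}$.~$\blacksquare$

\subsection{Binary codes}

Keep the one-cell quantities $F$, $\lambda$ and $\kappa_{\ast}$, and let two words $u,v$ differ in $\delta$ cells. A cell where they agree can only lower the objective of Eq.~(\ref{xi}) and tighten its constraint, so we set $\kappa_{i}=0$ there. The constraint becomes $\sum_{i}F(\kappa_{i})\leq0$, with the sum over the $\delta$ other cells.

The function $F$ is convex, and it is strictly convex near $\kappa_{\ast}$. Also $F^{\prime}(\kappa_{\ast})>0$. Therefore $F(\kappa)\geq F^{\prime}(\kappa_{\ast})(\kappa-\kappa_{\ast})$, with equality only at $\kappa_{\ast}$. Every feasible point thus has $\sum_{i}\kappa_{i}\leq\delta\kappa_{\ast}$, with equality only if all $\kappa_{i}=\kappa_{\ast}$. It follows that
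\begin{equation}
\xi(v|u)\leq2\delta\lambda\kappa_{\ast}.
\end{equation}
Equality holds exactly when $D_{+}(\kappa_{\ast}\Vert\ell_{ui})=0$ in all $\delta$ cells, that is, when $u$ has reflectivity $r_{0}$ in all of them. Together with Theorem~\ref{Tmain}, this proves the statements on codes in the Letter.

\section{Thermal noise\label{Snoise}}

We use the broadband single-photon probe of Lloyd \cite{Lloyd}. It was shown to be effective for quantum illumination at any noise level in Ref.~\cite{Pannu}. Here we need it to work coherently with the vacuum.

\medskip
\textbf{Proof of Corollary~\ref{Cnoise}.}~~Drop the cell index and put $g:=1+\bar{n}$. The noisy cell is a pure-loss channel of amplitude $z_{u}^{\prime}:=z_{u}/\sqrt{g}$, followed by a quantum-limited amplifier of gain $g$ \cite{CGH,NG}. The amplifier does not depend on $u$, so it can be counted as part of the reader. This preserves the peak energy, whose definition allows any returned light. Hence Theorem~\ref{Tconv} holds with the amplitudes $z_{u}^{\prime}$.

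For the upper bound, we simulate a pure-loss shot with $M$ noisy modes $\hat{a}_{1},\ldots,\hat{a}_{M}$ and a further idler $I$. If the qubit $A$ is $|0\rangle$, the reader sends the vacuum and leaves $I$ in $|0\rangle$. If $A$ is $|1\rangle$, it prepares
\begin{equation}
M^{-1/2}\sum_{k=1}^{M}\hat{a}_{k}^{\dagger}|\mathrm{vac}\rangle|k\rangle_{I}.
\end{equation}

Dilate the amplifiers by two-mode squeezers. They map $|\mathrm{vac}\rangle$ to a product $|\Omega\rangle$ of two-mode squeezed vacua, and $\hat{a}_{k}^{\dagger}|\mathrm{vac}\rangle$ to $g^{-1/2}\hat{a}_{k}^{\dagger}|\Omega\rangle$. In $|\Omega\rangle$, the operator $Y:=\sum_{k}\hat{a}_{k}\hat{a}_{k}^{\dagger}\geq M$ has mean $Mg$ and variance $Mg(g-1)$. Define the isometry
\begin{equation}
W:=\sum_{k}\hat{a}_{k}^{\dagger}Y^{-1/2}\otimes|k\rangle_{I}.
\end{equation}

If the photon survives the pure-loss channel, the modes and the idler end in the state $W\sqrt{Y/(Mg)}\,|\Omega\rangle$. Since $|\sqrt{y}-1|\leq|y-1|$, its distance from $W|\Omega\rangle$ is at most $M^{-1/2}$. If the photon is lost from mode $k$, they end in $|\Omega\rangle|k\rangle$, and
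\begin{equation}
\Vert W^{\dagger}|\Omega\rangle|k\rangle\Vert^{2}=\Vert Y^{-1/2}\hat{a}_{k}|\Omega\rangle\Vert^{2}\leq(g-1)/M.
\end{equation}

The reader measures the projector
\begin{equation}
|0\rangle\langle0|_{A}\otimes1+|1\rangle\langle1|_{A}\otimes WW^{\dagger}.
\end{equation}
If the projection fails, it declares a loss. If it succeeds, the reader declares a survival and applies $|0\rangle_{I}W^{\dagger}$, controlled on $A=1$. In both cases it discards the modes and $I$. Up to the errors above, a survival leaves the discarded systems in $|\Omega\rangle|0\rangle_{I}$ for both values of $A$, so the coherence of $A$ is preserved.

This procedure implements the shot of amplitude $z_{u}^{\prime}$ up to a trace distance $O(M^{-1/2})$, uniformly over its inputs, and it sends at most one photon. The reader of Theorem~\ref{Tach} makes at most $mN$ shots, so its error probabilities change by $O(mNM^{-1/2})$. For each $N$, this is below $e^{-N\max_{u}E_{u}}$ once $M$ is large enough. The error bounds of Theorem~\ref{Tach} therefore hold with a larger constant $C$, and the formula for $P_{err}(N)$ follows as before.~$\blacksquare$

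\begin{thebibliography}{99}
\bibitem{Ideal} This excludes the ideal memory $r_{0}<r_{1}=1$ of Ref.~\cite{Pirandola}. By the criterion of Ref.~\cite{DFY}, that memory can be read without error in finitely many single-photon uses.
\end{thebibliography}

\end{document}
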